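\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,tikz}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\Ec{\mathcal{E}}
\def\Mc{\mathcal{M}}
\def\Pc{\mathcal{P}}
\def\Xc{\mathcal{X}}
\def\Yc{\mathcal{Y}}
\def\Sbf{\mathbf{S}}
\def\ri{\operatorname{ri}}
\newcommand{\step}[1]{\smallskip\noindent\underline{Step #1:}}
\newcommand{\proofof}[1]{\medskip\noindent{\bf Proof of #1.}}
\def\ep{\hfill$\Box$\medskip}

\title{Grid complexity of entropic martingale optimal transport:\\ quartic on the line, exponential in higher dimension}
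\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many entropic Sinkhorn iterations are needed to compute a martingale optimal transport price to a fixed accuracy, on a regular grid with $N$ points. In classical transport $O(1/\eps)$ iterations suffice, where $\eps$ is the entropic parameter. Under the martingale constraint, we prove that the worst case is of order $N^4/\eps$ in dimension one, and is $e^{\Theta(N)}/\eps$ in every dimension $d\ge2$. The same dichotomy holds for the penalization parameter, the stopping tolerance, and the size of optimal superhedges. The exponential behaviour occurs for marginals that are uniform up to a constant factor. With other marginals, it also occurs for fixed cubic payoffs and for the distance payoff.
\end{abstract}

\section{Introduction}

Martingale optimal transport gives the highest arbitrage-free price of a payoff $c(X,Y)$ when the laws $\mu$ and $\nu$ of $d$ assets at two dates are known. It goes back to Beiglb\"ock, Henry-Labord\`ere \& Penkner \cite{BHP} and to Galichon, Henry-Labord\`ere \& Touzi \cite{GHT}. Its dual asks for the cheapest superhedge of $c$. By a theorem of Strassen \cite{Str}, the problem is feasible exactly when $\mu\preceq\nu$ in the convex order.

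On the numerical side, Alfonsi, Corbetta \& Jourdain \cite{ACJ} use linear programming, and Guo \& Ob{\l}\'oj \cite{GO} adapt the entropic method of Cuturi \cite{Cut}. De March \cite{DM} developed the entropic method for several assets. He works on regular grids, combines Sinkhorn iterations with a penalized Newton method, and stops when the second marginal of the current coupling is close to $\nu$ in $\ell^1$. His error estimates for the iterations and for the penalization involve the size of a dual optimizer. This suggests the question studied here. \emph{On a grid with $N$ points, how many iterations, how small a penalization, and how small a marginal error guarantee the price to a given accuracy $\delta$?}

For classical transport the grid hardly matters. Altschuler, Weed \& Rigollet \cite{AWR} proved that a marginal error of order $\delta$ is enough, and that $O(\delta^{-3}\ln N)$ iterations reach it with $\eps$ of order $\delta/\ln N$.

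For martingale transport, geometric convergence of the Sinkhorn iterations was proved by Chen, Conforti, Ren \& Wang \cite{CCRW} in dimension one, and by Kazeykina, Ren \& Wang \cite{KRW} in any dimension, under strict forms of the convex order. See Bifronte, Ley \& Sylvestre \cite{BLS} and Tang et al.\ \cite{TSRXY} for related algorithms. Carlier, Malamut \& Sylvestre \cite{CMS} bound the dual variables under a qualification condition, and Chen, Xu \& Zhang \cite{CXZ} deduce an error bound for a scheme with relaxed marginals. In these results the marginals are fixed and the constants depend on them. It is also known that the price is continuous in the marginals on the line \cite{BP,Wie}, and Br\"uckerhoff \& Juillet \cite{BJ} showed that this fails for $d\ge2$; see also \cite{MW}. On a finite grid the price is always Lipschitz, so the issue is the size of the constant. To our knowledge its order was not known for $d\ge2$, and the worst-case number of iterations was not known in any dimension.

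We determine these quantities. At a fixed small accuracy, for payoffs with values in $[0,1]$, their worst-case orders are the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
 & $d=1$ & $d\ge2$\\ \hline
number of Sinkhorn iterations & $N^4/\eps$ & $e^{\Theta(N)}/\eps$\\
admissible penalization & $N^{-4}$ & $e^{-\Theta(N)}$\\
admissible marginal error & $N^{-2}$ & $e^{-\Theta(N)}$\\
size of an optimal superhedge & $N^2$ & $e^{\Theta(N)}$
\end{tabular}
\end{center}
Here $N$ is the total number of grid points, not the number of points on a side.

For the lower bound in dimension $d\ge2$, we confine the martingales to small squares, which can trade mass only through a few points of their sides. These trades are described by one number at each vertex. Removing a point from a side forces the numbers at its two ends to have ratio $-2$, and a path through all the vertices then amplifies a perturbation of $\nu$ exponentially. Chains of doublings are a standard source of ill-conditioning in linear programming, see for instance \cite[Section 1.1]{DKZ}. The point is that the martingale constraint alone produces one, at the cost of a bounded number of grid points per doubling.

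For the upper bound, Cramer's rule applied to the linear program only gives $e^{O(N\ln N)}$. We remove the logarithm by decomposing the convex part of a superhedge into integer-valued convex functions, and truncating the coefficients. The height of these functions is controlled by Hensley's theorem on lattice polytopes \cite{Hen}.

Several ingredients are borrowed. The bound on superhedges for $d=1$ is a discrete version of an argument of Beiglb\"ock, Lim \& Ob{\l}\'oj \cite{BLO}. The local description of convex functions on a planar grid is in Carlier, Lachand-Robert \& Maury \cite{CLM} and Mirebeau \cite{Mir}. The closeness of dual potentials to convex functions is also used in \cite{KRW}. Confinement by convex functions is the mechanism behind the irreducible pavings of \cite{DT,OS}. The entropy inequalities for one Sinkhorn step follow Csisz\'ar \cite{Csi} and L\'eger \cite{Leg}.

Section \ref{sect:prel} sets the problem and Section \ref{sect:algo} recalls the algorithms. The results are stated in Section \ref{sect:rates} and proved in Section \ref{sect:proofs}.

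\bigskip
\noindent{\bf Notation}\quad For a signed measure $\sigma$ on a finite set, $\sigma[f]$ is the integral of $f$ and $|\sigma|_1:=\sum_y|\sigma_y|$. The relative entropy is $H(p|q):=p[\ln(p/q)]$. The coordinates of $\R^d\times\R^d$ are $X$ and $Y$. For a probability $\P$ on this space, $\P_x$ is the law of $Y$ given $X=x$, and $\P^Y$ is the law of $Y$. The relative interior of a convex set $C$ is $\ri C$.

\section{Preliminaries}\label{sect:prel}

We fix $d\ge1$, and for $L\ge2$ we set
$$G:=\{0,\dots,L\}^d,\qquad N:=(L+1)^d.$$
Martingales are preserved by affine maps, so $G$ stands for any regular grid. An \emph{instance} is a triple $(\mu,\nu,c)$, where $\mu\preceq\nu$ are probability measures on $G$ and $c:G\times G\to[0,1]$. The supports of $\mu$ and $\nu$ are $\Xc$ and $\Yc$, and $\nu_{\min}:=\min_{y\in\Yc}\nu_y$.

Let $\Mc(\mu)$ be the set of probabilities $\P$ on $\Xc\times\Yc$ with first marginal $\mu$ such that $\P_x$ has mean $x$ for all $x\in\Xc$. Let $\Mc(\mu,\nu)$ be the subset where $\P^Y=\nu$. The price is
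$$\Sbf_{\mu,\nu}(c):=\max_{\P\in\Mc(\mu,\nu)}\P[c],$$
and we write $\Sbf$ when the instance is clear. The cheapest superhedge that holds the option $\psi\in\R^\Yc$ at the second date costs
$$V(\psi):=\max_{\P\in\Mc(\mu)}\P[c-\psi(Y)]+\nu[\psi].$$
This is the semi-dual of \cite[Section 3.2]{DM}. Linear programming duality gives $\Sbf=\min V$.

\section{Algorithms}\label{sect:algo}

\subsection{The entropic semi-dual}

For $\P\in\Mc(\mu)$, let $\Ec(\P):=-\P[\ln\P_X(\{Y\})]\in[0,\ln N]$. For $\eps>0$, let
\begin{equation}\label{eq:Veps}
V_\eps(\psi):=\max_{\P\in\Mc(\mu)}\big\{\P[c-\psi(Y)]+\eps\Ec(\P)\big\}+\nu[\psi].
\end{equation}
Up to an additive constant, this is the implied functional $\widetilde V_\eps$ of \cite{DM}. It is nondecreasing in $\eps$, and
\begin{equation}\label{eq:sandwich}
0\le\Sbf\le V\le V_\eps,\qquad V_\eps(0)\le1+\eps\ln N.
\end{equation}
The maximizer in \eqref{eq:Veps} is unique. We call it $\P^\psi$ and we call its second marginal $\nu^\psi$, so that $\nabla V_\eps(\psi)=\nu-\nu^\psi$.

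The entropy has infinite slope at zero, hence $\P^\psi$ charges every pair charged by some element of $\Mc(\mu)$. In particular $\nu^\psi>0$ on $\Yc$, and $\P^\psi\in\ri\Mc(\mu)$. By the first order condition, $c-\psi(Y)-\eps\ln\P^\psi_X(\{Y\})$ has the same integral under all elements of $\Mc(\mu)$. This gives Csisz\'ar's identity
\begin{equation}\label{eq:pyth}
V_\eps(\psi)=\Q[c]+\eps\Ec(\Q)+(\nu-\Q^Y)[\psi]+\eps H(\Q|\P^\psi),\qquad\Q\in\Mc(\mu).
\end{equation}

\subsection{Iterations, penalization and stopping rule}

The Sinkhorn algorithm of \cite[Section 5.4.3]{DM} alternately enforces the second marginal, and the first marginal together with the martingale constraint. In terms of $\psi$ it reads
\begin{equation}\label{eq:sinkhorn}
\psi_0:=0,\qquad\P_t:=\P^{\psi_t},\qquad\nu_t:=\nu^{\psi_t},\qquad\psi_{t+1}:=\psi_t+\eps\ln\frac{\nu_t}{\nu}.
\end{equation}
With \emph{$\eps$-scaling}, step $t$ is performed with a parameter $\eps_t$, where $1\ge\eps_0\ge\eps_1\ge\dots>0$. The algorithm \eqref{eq:sinkhorn} is different from the one with a similar name that computes Bass martingales \cite{JLO}.

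The Newton method of \cite[Section 4.3]{DM} is applied to a penalized functional. Among the weights proposed there we take $\nu$, so that the method computes
$$\widehat\psi_\alpha:=\operatorname*{argmin}_{\psi}\Big\{V_\eps(\psi)+\frac\alpha2\nu[\psi^2]\Big\},\qquad\alpha>0.$$
Progress is measured by the marginal error $|\nu^\psi-\nu|_1$.

\section{Convergence rates}\label{sect:rates}

\subsection{Worst case on a grid}

We say that $\psi$ is \emph{$\delta$-accurate} if $|\P^\psi[c]-\Sbf|\le\delta$. We take $\eps\ln N\le\delta/2$, the usual condition under which the entropic bias is at most $\delta/2$. Given $d,L,\eps,\delta$, define the following quantities, where each property must hold for every instance on $G$.
\begin{itemize}
\item $T$ is the least integer such that $\psi_t$ is $\delta$-accurate for all $t\ge T$.
\item $\alpha_*$ is the supremum of the $\bar\alpha$ such that $\widehat\psi_\alpha$ is $\delta$-accurate for all $\alpha\le\bar\alpha$.
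\item $\rho_*$ is the supremum of the $\rho$ such that every $\psi$ with $|\nu^\psi-\nu|_1\le\rho$ is $\delta$-accurate.
\end{itemize}

\begin{Theorem}\label{thm:main}
For every $d\ge1$ there is $\delta_d>0$ with the following property. For $0<\delta\le\delta_d$, there are $a,K,L_0>0$, depending only on $d$ and $\delta$, such that for all $L\ge L_0$ and $0<\eps\le\delta/(2\ln N)$, each of the three numbers
$$\eps T,\qquad\alpha_*^{-1},\qquad\rho_*^{-2}$$
lies in $[aN^4,KN^4]$ if $d=1$, and in $[e^{aN},e^{KN}]$ if $d\ge2$.
\end{Theorem}

In Subsection \ref{subsect:main} we deduce Theorem \ref{thm:main} from the results of the next three subsections.

\subsection{Size of optimal superhedges}

\begin{Theorem}\label{thm:upper}
There are constants $M_d$, with $M_2=\sqrt{12}$, such that the following holds. Set
$$R:=\begin{cases}L^2\displaystyle\max_{x\in G,\ 0<y<L}|c(x,y+1)-2c(x,y)+c(x,y-1)|&\text{if }d=1,\\[2mm]
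4\,d!\,N^2M_d^N&\text{if }d\ge2.\end{cases}$$
For every instance, $V$ has a minimizer with $\|\psi\|_\infty\le R$. Moreover, for every $\nu'\succeq\mu$ on $G$,
\begin{equation}\label{eq:lip}
|\Sbf_{\mu,\nu'}(c)-\Sbf_{\mu,\nu}(c)|\le R\,|\nu'-\nu|_1.
\end{equation}
\end{Theorem}

Theorem \ref{thm:upper} is proved in Subsection \ref{subsect:upper}. It requires neither a strict convex order nor a lower bound on the weights. On the line $R\le2L^2$, and $R$ stays bounded when a fixed ${\rm C}^2$ payoff is sampled on finer and finer grids of a compact interval.

\subsection{Unstable instances}

\begin{Definition}
An instance is $(\eta,\Delta)$-unstable if there is a probability $\nu'\succeq\mu$ on $G$ with $|\nu'_y-\nu_y|\le\eta\nu_y$ for all $y\in G$, and $\Sbf_{\mu,\nu'}(c)\ge\Sbf_{\mu,\nu}(c)+\Delta$.
\end{Definition}

For such an instance, testing the maximum that defines $V$ with an optimizer for $(\mu,\nu')$ gives
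\begin{equation}\label{eq:hedge}
V(\psi)\ge\Sbf+\Delta-\eta\,\nu[|\psi|],\qquad\psi\in\R^\Yc.
\end{equation}
Thus every superhedge that costs at most $\Sbf+\Delta/2$ has $\nu[|\psi|]\ge\Delta/(2\eta)$.

For a payoff $c$ on $[-1,1]^2\times[-1,1]^2$, let $\Lambda(c):=\sigma_0[c(x^+,\cdot)-c(x^-,\cdot)]$, where
\begin{gather*}
x^+:=(-\tfrac13,-\tfrac23),\qquad x^-:=(-\tfrac23,-\tfrac13),\\
\sigma_0:=2\delta_{(-1/3,0)}-\delta_{(-2/3,0)}-2\delta_{(0,-1/3)}+\delta_{(0,-2/3)}.
\end{gather*}

\begin{Theorem}\label{thm:lower}
There is $a>0$, depending only on $d$, such that the following hold for $L$ large enough.

\noindent{\rm(i)} If $d=1$, the instance with $\mu=\nu$ uniform on $G$ and $c=\mathbf 1_{\{X\ne Y\}}$ is $(2L^{-2},\frac1{20})$-unstable.

\noindent{\rm(ii)} If $d\ge2$, there is an $(e^{-aN},a)$-unstable instance such that $\mu$ is uniform on $G$, $\frac34\mu\le\nu\le\frac32\mu$, and $c$ has values in $\{0,1\}$.

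\noindent{\rm(iii)} Let $d=2$, let $L$ be a multiple of $6$, and identify $G$ with the regular grid of $[-1,1]^2$. For every $[0,1]$-valued payoff $c$ with $\Lambda(c)\ne0$, there is an $(e^{-aN},a|\Lambda(c)|)$-unstable instance $(\mu,\nu,c)$ with $\nu_{\min}\ge a/N$.
\end{Theorem}

Theorem \ref{thm:lower} is proved in Subsection \ref{subsect:lower}. With \eqref{eq:hedge}, it shows that the orders $N^2$ and $e^{\Theta(N)}$ in Theorem \ref{thm:upper} are attained.

\begin{Remark}
The planar test payoff $x_1(y_1^2+2y_2^2)+x_2(2y_1^2+y_2^2)$ of \cite[Section 7]{DM} has $\Lambda=\frac4{27}$. The payoff $x_1y_1^2$ has $\Lambda=-\frac2{27}$, and $|x-y|$ has $\Lambda=\frac23(5-\sqrt5-2\sqrt2)\ne0$. After rescaling their values to $[0,1]$, all three are covered by (iii). Hence smoothness of the payoff, which makes $R$ bounded on the line, does not prevent exponential growth in the plane.
\end{Remark}

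\begin{Remark}
Instability persists when there is a martingale coupling that charges all of $\Xc\times\Yc$, as assumed in \cite[Section 5.4.3]{DM}. In the construction for (iii), $\Xc$ lies in the interior of the convex hull of $\Yc$, so some $\Q\in\Mc(\mu)$ charges every pair. Replacing $\nu$ by $(1-s)\nu+s\Q^Y$ provides such a coupling. By \eqref{eq:lip}, for small $s>0$ this turns an $(\eta,\Delta)$-unstable instance into a $(2\eta,\Delta/2)$-unstable one.
\end{Remark}

\subsection{Rates for a given instance}

\begin{Proposition}\label{prop:fast}
Let $\eps\ln N\le1$. For every instance and all $\psi\in\R^\Yc$, $t\ge1$ and $\alpha>0$,
$$|\P^\psi[c]-\Sbf|\le\eps\ln N+R\,|\nu^\psi-\nu|_1,\qquad|\nu_t-\nu|_1\le\frac2{\sqrt{\eps t}},\qquad|\nu^{\widehat\psi_\alpha}-\nu|_1\le2\sqrt\alpha.$$
\end{Proposition}

So the marginal error always decreases quickly. On an unstable instance the price does not follow.

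\begin{Proposition}\label{prop:slow}
Consider an $(\eta,\Delta)$-unstable instance, with $\eta,\Delta>0$.

\noindent{\rm(i)} With any $\eps$-scaling, and with $A:=1+\ln N$, we have for all $t\ge0$
$$V(\psi_t)\ge\Sbf+\Delta-\eta\big(A+\sqrt{2At}\big).$$

\noindent{\rm(ii)} Let $\eps$ be fixed with $\eps\ln N\le\Delta/8$. Let $J$ be the set of integers $t$ such that
$$\frac1{\nu_{\min}}\le\eps t\le\Big(\frac\Delta{16\eta}\Big)^2\qquad\text{and}\qquad\P_t[c]\le\Sbf+\frac\Delta4.$$
Then $\sum_{t\in J}1/t\le2(48/\Delta)^2$.

\noindent{\rm(iii)} For all $\eps,\alpha>0$, we have $\P^{\widehat\psi_\alpha}[c]\ge\Sbf+\Delta-\eps\ln N-\eta^2/(4\alpha)$.
\end{Proposition}

Both propositions are proved in Subsection \ref{subsect:algo}.

\begin{Remark}
These are worst-case statements. They do not say that the experiments of \cite{DM} are inaccurate, and we have no example that combines a fixed smooth payoff, bounded densities and a constant $\Delta$. They also leave room for other methods in high precision, since linear programming is polynomial. However, a method that knows $\nu$ only up to a relative error $\eta$ cannot tell $\nu$ from $\nu'$. On the $160\times160$ grid of \cite{DM}, the construction for Theorem \ref{thm:lower} (ii) has $\eta=2^{-1352}$.
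\end{Remark}

\subsection{Marginals not in convex order}

The penalization is also used in \cite[Section 4.3.2]{DM} to repair marginals that are not in convex order. Our tools show how small the defect can be.

\begin{Proposition}\label{prop:order}
Let $d\ge2$. Let $\mu,\nu$ be probabilities on $G$ that are not in convex order and whose weights are multiples of $1/q$. Then every $\nu'\succeq\mu$ on $G$ satisfies $|\nu'-\nu|_1\ge q^{-1}M_d^{-N}$. Conversely, there are $a,K>0$ such that, for large $L$, some such pair has $q\le KN$ and admits $\nu'\succeq\mu$ on $G$ with $|\nu'-\nu|_1\le e^{-aN}$.
\end{Proposition}

Proposition \ref{prop:order} is proved in Subsection \ref{subsect:lower}.

\section{Proofs of the results}\label{sect:proofs}

\subsection{Bounds on superhedges}\label{subsect:upper}

For $x\in G$, let $\Pc_x$ be the polytope of probabilities on $G$ with mean $x$. Its extreme points have affinely independent supports. We call $g:G\to\R$ \emph{convex} if it is the restriction of a convex function. Equivalently, $p[g]\ge g(x)$ for all $x\in G$ and all extreme $p\in\Pc_x$. For $\psi\in\R^G$, let
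$$\overline V(\psi):=\sum_{x\in\Xc}\mu_x\max_{p\in\Pc_x}p[c(x,\cdot)-\psi]+\nu[\psi],$$
so that $\overline V(\psi)\ge V(\psi|_\Yc)\ge\Sbf$.

\begin{Lemma}\label{lem:remove}
Let $\psi\in\R^G$, and let $u$ be convex. Assume that for every $x\in\Xc$, some maximizer $p$ of $p[c(x,\cdot)-\psi]$ over $\Pc_x$ satisfies $p[u]=u(x)$. Then $\overline V(\psi)\le\overline V(\psi+u)$.
\end{Lemma}

\begin{proof}
Using these maximizers as competitors gives $\overline V(\psi+u)\ge\overline V(\psi)-\mu[u]+\nu[u]$, and $\nu[u]\ge\mu[u]$ by the convex order.
\end{proof}

We use the following theorem of Hensley \cite{Hen}: \emph{the volume of a $k$-dimensional polytope with vertices in $\Z^k$ and exactly one interior lattice point is bounded by a constant that depends only on $k$.}

\begin{Lemma}\label{lem:cone}
There is $M_d\ge1$, with $M_2=\sqrt{12}$, such that every convex $g$ on $G$ can be written $g=\sum_{j=1}^N\theta_jg_j$, where $\theta_j\ge0$, and $g_j$ is convex, integer-valued, and satisfies $\|g_j\|_\infty\le M_d^N$.
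\end{Lemma}

\begin{proof}
Call a simplex with vertices in $G$ \emph{elementary} if it contains exactly one lattice point besides its vertices, and this point is in its relative interior. Say that a simplex is \emph{violated} by $g$ if, at one of its lattice points, $g$ exceeds the affine interpolation of its values at the vertices.

\step1 We show that a function $g$ that is not convex violates an elementary simplex. It violates some simplex. Choose a violated simplex $\Sigma$ with the fewest lattice points. After subtracting an affine function, $g$ vanishes at the vertices of $\Sigma$. Let $x$ maximize $g$ on $\Sigma\cap G$, so that $g(x)>0$. By minimality, $x\in\ri\Sigma$.

Suppose that $z\ne x$ is another lattice point of $\Sigma$ that is not a vertex. In the stellar subdivision of $\Sigma$ at $z$, the point $x$ belongs to a simplex $\Sigma'$ obtained by replacing one vertex of $\Sigma$ by $z$. The interpolation of $g$ on $\Sigma'$ takes at $x$ the value $\lambda g(z)$, with $0\le\lambda<1$. Since $\lambda g(z)\le\lambda g(x)<g(x)$, the simplex $\Sigma'$ is violated. It does not contain the replaced vertex, which contradicts minimality.

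\step2 Let $\Sigma$ be elementary, with vertices $y_0,\dots,y_k$ and inner point $x$. Let $D$ be the index of the lattice generated by the $y_i-y_0$ in the lattice of all integer points of their linear span. Then $D$ is $k!$ times the volume of $\Sigma$ relative to the latter lattice, so Hensley's theorem bounds $D$ in terms of $d$. The barycentric coordinates of $x$ are $n_i/D$, with positive integers $n_i$. By Step 1, the cone of convex functions is defined by the inequalities
$$\sum_in_i\,g(y_i)-D\,g(x)\ge0.$$
Their coefficient vectors are integer, with Euclidean norm at most a constant $M_d$. For $d=2$, an elementary segment has $D=2$, and an elementary triangle has $D=3$ by Pick's formula. The coefficients are then $(1,1,-2)$ or $(1,1,1,-3)$, so $M_2=\sqrt{12}$ works.

\step3 Intersect this cone with an orthant of $\R^G$ that contains $g$. The intersection is a pointed polyhedral cone, so $g$ is a nonnegative combination of generators of at most $N$ extreme rays. Each ray solves $N-1$ independent equations whose rows are integer vectors of norm at most $M_d$. Up to sign, the vector of signed maximal minors of this system generates the ray. By Hadamard's inequality its entries are at most $M_d^{N}$ in absolute value.
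\end{proof}

\proofof{Theorem \ref{thm:upper}}
By linear programming duality on $\Xc\times G$, there are affine functions $(\ell_x)_{x\in\Xc}$ and $\bar\psi\in\R^G$ such that $\ell_x(y)+\bar\psi(y)\ge c(x,y)$ and $\sum_x\mu_x\ell_x(x)+\nu[\bar\psi]=\Sbf$. Lowering $\bar\psi$ if necessary, we have
\begin{equation}\label{eq:max}
\bar\psi=\max_{x\in\Xc}\{c(x,\cdot)-\ell_x\},\qquad\overline V(\bar\psi)=\Sbf.
\end{equation}
We write $\bar\psi=\psi+u$, where $\|\psi\|_\infty\le R$ and $(\psi,u)$ satisfies the assumptions of Lemma \ref{lem:remove}.

\step1 Let $d=1$, $k:=R/L^2$, and $h(y):=ky^2/2$. For every $x$, the function $c(x,\cdot)+h$ is convex and $c(x,\cdot)-h$ is concave. By \eqref{eq:max}, $\bar\psi+h$ is convex. Let $u$ be the convex envelope of $\bar\psi-h$, let $f:=\bar\psi-h-u\ge0$, and let $\psi:=\bar\psi-u=f+h$.

The function $f$ vanishes at $0$ and $L$. Between two consecutive zeros $y_-<y_+$ of $f$, the function $u$ is affine, so the second differences of $f$ are at least $-2k$. Hence $f(y)\le k(y-y_-)(y_+-y)\le kL^2/4$ there, and $0\le\psi\le R$.

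The function $c(x,\cdot)-\psi$ lies below the concave function $c(x,\cdot)-h$ and touches it at the zeros of $f$. So it agrees with its own concave envelope at these zeros. This envelope is therefore attained at $x$ by some $p\in\Pc_x$ carried by an interval $[y_-,y_+]$ as above, and $p[u]=u(x)$.

\step2 Let $d\ge2$. The function $g:=\max_{x\in\Xc}(-\ell_x)$ is convex, and $f:=\bar\psi-g$ has values in $[0,1]$ by \eqref{eq:max}. Decompose $g$ by Lemma \ref{lem:cone}, let $B:=3\,d!\,N$, and set
$$\psi:=f+\sum_j\min(\theta_j,B)\,g_j,\qquad u:=\sum_j(\theta_j-B)_+\,g_j.$$
Then $u$ is convex, and $\|\psi\|_\infty\le1+NBM_d^N\le R$.

Fix $x\in\Xc$, and let $p$ be an extreme point of $\Pc_x$ that maximizes $p[c(x,\cdot)-\psi]$. We compare $p$ with $\delta_x$. As $c(x,\cdot)-f$ has values in $[-1,1]$, we get
\begin{equation}\label{eq:trunc}
\sum_j\min(\theta_j,B)\big(p[g_j]-g_j(x)\big)\le2,
\end{equation}
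where every term is nonnegative. The support of $p$ is affinely independent, so by Cramer's rule its weights have a common denominator $D\le d!\,L^d$. Since $g_j$ is integer-valued, $p[g_j]-g_j(x)$ is either $0$ or at least $1/D$. As $B/D\ge3$, \eqref{eq:trunc} excludes the second case whenever $\theta_j>B$. Hence $p[u]=u(x)$.

\step3 In both cases Lemma \ref{lem:remove} gives $\overline V(\psi)=\Sbf$, so $\psi|_\Yc$ minimizes $V$. For $\nu'\succeq\mu$ on $G$, weak duality gives
$$\Sbf_{\mu,\nu'}(c)\le\overline V(\psi)+(\nu'-\nu)[\psi]\le\Sbf_{\mu,\nu}(c)+R\,|\nu'-\nu|_1.$$
Exchanging $\nu$ and $\nu'$ proves \eqref{eq:lip}.\ep

\subsection{A chain of squares}

Let $m,m'\ge3$, and divide $[0,m]\times[0,m']$ into unit squares, called \emph{cells}. For adjacent vertices $v,w$, the point $p_{vw}:=(2v+w)/3$ is called a \emph{gate}. Each side carries two gates, and each cell has eight. A signed measure is \emph{balanced} if it integrates every affine function to zero.

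For real numbers $r,r'$, a direct computation shows that
\begin{equation}\label{eq:lever}
(2r+r')\delta_{p_{vw}}-(r+2r')\delta_{p_{wv}}\qquad\text{and}\qquad r\delta_v-r'\delta_w
\end{equation}
have the same mass and the same first moment. For a function $F$ on the vertices and a cell $C$, let
\begin{equation}\label{eq:sigma}
\sigma_C^F:=\sum_{(v,w)}\Big((2F_v+F_w)\delta_{p_{vw}}-(F_v+2F_w)\delta_{p_{wv}}\Big),
\end{equation}
where $(v,w)$ runs over the four sides of $C$, oriented counterclockwise. By \eqref{eq:lever}, $\sigma^F_C$ is balanced. Two adjacent cells give opposite contributions on their common side.

\begin{Lemma}\label{lem:stream}
For each cell $C$, let $\sigma_C$ be a balanced measure on the gates of $C$. If $\sum_C\sigma_C=0$, there is a function $F$ that vanishes at the boundary vertices and satisfies $\sigma_C=\sigma_C^F$ for all $C$.
\end{Lemma}

\begin{proof}
On a counterclockwise side $(v,w)$ of $C$, the measure $\sigma_C$ has the first form in \eqref{eq:lever} for a unique pair $(r,r')=:(r_{vw},r_{wv})$. Since $\sum_C\sigma_C=0$, two cells that share a side define the same numbers $r_{vw}$ and $r_{wv}$, and these numbers vanish on boundary sides. Let
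$$\widehat\sigma_C:=\sum_{(v,w)}(r_{vw}\delta_v-r_{wv}\delta_w).$$
Then $\sum_C\widehat\sigma_C=0$. By \eqref{eq:lever}, $\widehat\sigma_C$ is a balanced measure on the four corners of $C$, so its weights are $\tau_C,-\tau_C,\tau_C,-\tau_C$ for some $\tau_C$.

Suppose that some $\tau_C\ne0$. Among such cells, take the one whose lower left corner comes first in the lexicographic order. No other $\widehat\sigma_{C'}$ charges this corner, which is a contradiction. So all $\widehat\sigma_C$ vanish. This means that $r_{vw}=r_{vw'}$ whenever $vw$ and $vw'$ are two sides of one cell. Turning around $v$, we see that $r_{vw}=:F_v$ does not depend on $w$. A boundary vertex lies on a boundary side, so $F$ vanishes there.
\end{proof}

Let $n:=(m-1)(m'-1)$. Let $v_1=(1,1),v_2,\dots,v_n$ be the path that visits the interior vertices row by row, in alternating directions. Let $v_{n+1}$ be the boundary vertex above $v_n$. On each side $v_kv_{k+1}$ we \emph{block} one of the two gates. All other gates are \emph{free}; see Figure \ref{fig}. By \eqref{eq:sigma}, the measures $\sigma_C^F$ vanish at the blocked gates if and only if
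\begin{equation}\label{eq:ratio}
F_{v_{k+1}}=\lambda_kF_{v_k},\qquad1\le k\le n,
\end{equation}
where $\lambda_k=-\frac12$ if the blocked gate is the one next to $v_{k+1}$, and $\lambda_k=-2$ otherwise.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=.45]
\draw[step=3,gray] (0,0) grid (12,12);
\draw[very thick] (3,3)--(9,3)--(9,6)--(3,6)--(3,9)--(9,9)--(9,12);
\foreach \p in {0,3,6,9,12}{\foreach \q in {1,2,4,5,7,8,10,11}{\fill (\p,\q) circle (.15);\fill (\q,\p) circle (.15);}}
\foreach \p/\q in {5/3,8/3,9/5,7/6,4/6,3/8,5/9,8/9,9/11}{\draw[fill=white] (\p,\q) circle (.26);}
\node at (1.4,1.4) {$C_0$};
\node at (3.7,3.7) {$v_1$};
\node at (9,12.8) {$v_{n+1}$};
\end{tikzpicture}
\caption{Free gates in black and blocked gates in white, when all $\lambda_k=-\frac12$.}\label{fig}
\end{figure}

Let $F^*$ be the solution of \eqref{eq:ratio} with $F^*_{v_1}=1$, extended by zero off the path, and let $\sigma_C^*:=\sigma_C^{F^*}$. These measures are balanced and carried by free gates. In their sum, only the two boundary sides at $v_{n+1}$ remain:
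\begin{equation}\label{eq:defect}
\sigma^*:=\sum_C\sigma_C^*\ \text{ is carried by four free gates, and }\ \max_y|\sigma^*_y|=2|F^*_{v_{n+1}}|.
\end{equation}
The corner cell $C_0:=[0,1]^2$ has no blocked gate, and $F^*$ vanishes at its corners other than $v_1$.

\begin{Lemma}\label{lem:source}
Each cell $C$ has an interior point $x_C\in\frac13\Z^2$ that is the mean of a probability $\pi_C$ on the free gates of $C$, with mass at least $b$ at each of them. Here $b\in(0,1)$ is a universal rational number, and the weights of $\pi_C$ have a universal denominator. For $C_0$, any of the four interior points in $\frac13\Z^2$ may be used.
\end{Lemma}

\begin{proof}
Rescale $C$ to $[0,3]^2$. Each side has a free gate, and by symmetry we may assume that $(1,0)$ is free. Take $x_C=(1,1)$. The vectors from $x_C$ to a free gate on each of the four sides are, in turn,
$$(0,-1),\qquad(2,0)\text{ or }(2,1),\qquad(1,2)\text{ or }(0,2),\qquad(-1,1)\text{ or }(-1,0).$$
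Cyclically consecutive vectors have positive determinant. So $x_C$ is interior to the convex hull of the free gates, and it is their barycenter for some positive rational weights. There are finitely many patterns of free gates, which gives the uniform constants. The last claim follows by symmetry.
\end{proof}

We now place the rectangle in the grid, for $d\ge2$. Let $0=z_0<\dots<z_m\le L$ be multiples of $3$, and let $m':=(m+1)^{d-1}-1$. Enumerate $\{z_0,\dots,z_m\}^{d-1}$ as $\gamma_0,\dots,\gamma_{m'}$, so that consecutive points are neighbours. For $d=2$ we take $\gamma_j=z_j$. The map $(i,j)\mapsto(z_i,\gamma_j)$ extends to an injective map from the rectangle to $\R^d$ that is affine on each cell. For $d\ge3$, it folds a long strip into the cube. It sends the gates and the points $x_C$ into $G$, and it preserves barycenters within each cell. From now on we identify all objects with their images.

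\begin{Lemma}\label{lem:rigid}
Let $\mu,\nu$ be probabilities on $G$ such that
$$\nu-\mu=\sum_C(\kappa_C-\omega_C\delta_{x_C}),$$
where $\kappa_C$ is a signed measure on the free gates of $C$, and $\kappa_C-\omega_C\delta_{x_C}$ is balanced. Assume either that $\mu$ is carried by the points $x_C$, or that $m=\lfloor L/3\rfloor$ and $z_j=3j$. Then every martingale coupling $\P$ of $\mu$ and $\nu$ satisfies
$$\P[X\in\ri C,\ Y=y]=\kappa_C(\{y\})\qquad\text{for every cell $C$ and every gate $y$ of $C$.}$$
\end{Lemma}

\begin{proof}
The hyperplanes $\{y_i=z_j\}$ partition $\R^d$ into relatively open boxes, which we call faces. The sets $\ri C$ are among the two-dimensional faces.

\step1 The function $|y_i-z_j|$ is affine on each cell, so it has the same integral under $\mu$ and $\nu$. By the equality case of Jensen's inequality, $X_i\ge z_j$ implies $Y_i\ge z_j$, and $X_i\le z_j$ implies $Y_i\le z_j$, $\P$-a.s. So $Y$ lies in the closure of the face of $X$.

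\step2 We claim that every face other than the $\ri C$ keeps all its mass, and that $Y=X$ on the faces of dimension $0$ or $1$. This is trivial under the first assumption, so consider the second one.

Let $O$ be a face of dimension at least $2$ that is not one of the $\ri C$. Then $\mu[O]=\nu[O]$. By Step 1, $O$ can only receive mass from itself and from faces of higher dimension. By downward induction on the dimension, the latter send nothing, so $O$ keeps all its mass.

A face of dimension $0$ keeps its mass by Step 1. As $\mu=\nu$ there, it receives nothing else. Consequently the faces of dimension $1$ also keep their mass. Each of them contains at most two grid points, so the martingale condition forces $Y=X$ there.

\step3 Let $\kappa'_C\ge0$ be the measure that $\P$ sends from $\ri C$ to the sides of $C$. By Steps 1 and 2, $\ri C$ receives mass only from itself. So $\P$ sends $\mu|_{\ri C}$ onto $\nu|_{\ri C}+\kappa'_C$, and $\kappa'_C-\omega_C\delta_{x_C}$ is balanced.

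On the faces of dimension at most $1$, Step 2 gives $\sum_C\kappa_C'=\nu-\mu=\sum_C\kappa_C$. In particular each $\kappa'_C$ is carried by free gates. By Lemma \ref{lem:stream}, $\kappa'_C-\kappa_C=\sigma_C^F$ for some $F$ that vanishes on the boundary. This $F$ satisfies \eqref{eq:ratio} and $F_{v_{n+1}}=0$. The path visits every interior vertex, so $F=0$.
\end{proof}

\subsection{Construction of the unstable instances}\label{subsect:lower}

\proofof{Theorem \ref{thm:lower}}

\noindent(i) The only martingale coupling is $Y=X$, so $\Sbf=0$. Let $\beta(s):=s^2(1-s)^2\mathbf 1_{[0,1]}(s)$, whose derivative is $2$-Lipschitz on $\R$. Let $X$ jump to each of $X\pm1$ with probability $\beta(X/L)$, and stay in place otherwise. The second marginal $\nu'$ of this martingale satisfies
$$\Big|\frac{\nu'_y}{\nu_y}-1\Big|=\Big|\beta\Big(\frac{y+1}L\Big)-2\beta\Big(\frac yL\Big)+\beta\Big(\frac{y-1}L\Big)\Big|\le\frac2{L^2}.$$
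Its payoff is $\frac2N\sum_x\beta(x/L)$, which tends to $\frac1{15}$ as $L\to\infty$.

\medskip
\noindent(ii) Take $m=\lfloor L/3\rfloor$ and $z_j=3j$, so that $n/N\to3^{-d}$. Choose $\lambda_k=-2$ for even $k\le n/2$, and $\lambda_k=-\frac12$ for all other $k$. Then
$$|F^*|\le1,\qquad|F^*_{v_k}|\ge\tfrac12\ \text{ for }k\le\tfrac n2+1,\qquad|F^*_{v_{n+1}}|\le2^{-n/2}.$$
Let $\mu$ be uniform on $G$, let $\omega:=1/(4N)$ and $s:=b\omega/3$, and set
$$\nu:=\mu+\omega\sum_C(\pi_C-\delta_{x_C}),\qquad\nu':=\nu+s\sigma^*.$$
A gate belongs to at most two cells, so $\frac34\mu\le\nu\le\frac32\mu$. By \eqref{eq:defect}, $|\nu'-\nu|\le2^{-n/2}\nu$.

Let $E_C$ be the set of gates where $\sigma^*_C$ is positive. Let $c(x,y):=1$ if $x\in\ri C$ and $y\in E_C$ for some $C$, and $c(x,y):=0$ otherwise. Spreading the mass $\omega$ at each $x_C$ according to $\pi_C$, and leaving the rest in place, shows that $\mu\preceq\nu$. By Lemma \ref{lem:rigid},
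$$\Sbf_{\mu,\nu}(c)=\omega\sum_C\pi_C(E_C).$$

The weights of $\sigma_C^*$ are at most $3$ in absolute value, so $\omega\pi_C+s\sigma_C^*\ge0$. Sending the mass $\omega$ at $x_C$ onto this measure, and leaving the rest in place, gives a martingale coupling of $\mu$ and $\nu'$. Therefore
$$\Sbf_{\mu,\nu'}(c)-\Sbf_{\mu,\nu}(c)\ge s\sum_C\sigma_C^*(E_C)=\frac s2\sum_C|\sigma_C^*|_1.$$
Since $3F_v=2(2F_v+F_w)-(F_v+2F_w)$, we have $|\sigma_C^*|_1\ge\frac32|F^*_v|$ for each corner $v$ of $C$. We apply this to the cells whose lower left corner is $v_k$, for $k\le\frac n2+1$. The gain is at least $\frac s2\cdot\frac34\cdot\frac n2=\frac{bn}{64N}$. So the instance is $(2^{-n/2},\frac{bn}{64N})$-unstable. For $d=2$ and $L=159$ we have $n=52^2$, which is the example quoted in Section \ref{sect:rates}.

\medskip
\noindent(iii) Take $m=m'=1+L/6$, and $z_j=L/2+3(j-1)$ for $j\ge1$. Then $n=L^2/36$. In the coordinates of $[-1,1]^2$ we have $C_0=[-1,0]^2$ and $\sigma^*_{C_0}=\sigma_0$. Choose $\lambda_k=-\frac12$ for all $k$, so that $\sum_v|F^*_v|\le2$ and $|F^*_{v_{n+1}}|=2^{-n}$.

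By Lemma \ref{lem:source}, we may take $x_{C_0}=x^+$ or $x_{C_0}=x^-$. The two corresponding values of
$$\Gamma:=\sum_C\sigma_C^*[c(x_C,\cdot)]$$
differ by $\Lambda(c)$. We choose $x_{C_0}$ so that $|\Gamma|\ge|\Lambda(c)|/2$. Let
$$\omega_C:=\frac1Z\Big(\frac1{m^2}+\sum_{v\text{ corner of }C}|F^*_v|\Big),\qquad\mu:=\sum_C\omega_C\delta_{x_C},\qquad\nu:=\sum_C\omega_C\pi_C,$$
where the normalizing constant satisfies $Z\le9$. Then $\mu\preceq\nu$ and $\nu_{\min}\ge b/(Zm^2)$. By Lemma \ref{lem:rigid}, the only martingale coupling sends each $x_C$ to $\pi_C$.

Let $s:=\pm b/(2Z)$ have the sign of $\Gamma$. The weights of $\sigma^*_C$ are at most $2Z\omega_C$ in absolute value, so $\omega_C\pi_C+s\sigma_C^*\ge0$. These measures define a martingale coupling of $\mu$ and $\nu':=\nu+s\sigma^*$. Its payoff is $\Sbf+s\Gamma\ge\Sbf+b|\Lambda(c)|/36$. Finally, \eqref{eq:defect} gives $|\nu'-\nu|\le m^22^{-n}\nu$.\ep

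\proofof{Proposition \ref{prop:order}}
Some convex $g$ satisfies $\mu[g]>\nu[g]$. By Lemma \ref{lem:cone}, we may take $g$ integer-valued with $\|g\|_\infty\le M_d^N$. Then $(\nu'-\nu)[g]\ge(\mu-\nu)[g]\ge1/q$, which proves the first claim.

For the converse, take $\mu,\omega,s$ and the chain from the proof of (ii) above, and let
$$\nu:=\mu+\omega\sum_{C\ne C_0}(\pi_C-\delta_{x_C})-s\sigma^*_{C_0}.$$
This is a probability. Since $\sigma^*_{C_0}$ has integer weights, $\mu$ and $\nu$ have a common denominator $q\le KN$. If a martingale coupling existed, Lemma \ref{lem:rigid} with $\omega_{C_0}=0$ would give $-s\sigma^*_{C_0}\ge0$, which is false. On the other hand,
$$\nu':=\nu+s\sigma^*=\mu+\sum_{C\ne C_0}(\omega\pi_C+s\sigma^*_C-\omega\delta_{x_C})$$
dominates $\mu$ in the convex order, and $|\nu'-\nu|_1\le2^{-n/2}$ by \eqref{eq:defect}.\ep

\subsection{Estimates on the algorithms}\label{subsect:algo}

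\begin{Lemma}\label{lem:step}
Let $\psi\in\R^\Yc$, $\psi^+:=\psi+\eps\ln(\nu^\psi/\nu)$, and $\nu^+:=\nu^{\psi^+}$. Then
$$H(\nu|\nu^\psi)+H(\nu^+|\nu)\le\frac{V_\eps(\psi)-V_\eps(\psi^+)}\eps\le H(\nu|\nu^\psi)+H(\nu^\psi|\nu).$$
\end{Lemma}

\begin{proof}
Write \eqref{eq:pyth} at $\psi$ and at $\psi^+$, and subtract. For every $\Q\in\Mc(\mu)$, the middle term of the statement equals
$$H(\nu|\nu^\psi)+H(\Q^Y|\nu)+\big(H(\Q|\P^\psi)-H(\Q^Y|\nu^\psi)\big)-H(\Q|\P^{\psi^+}).$$
The bracket is nonnegative by the data processing inequality. Taking $\Q=\P^{\psi^+}$ gives the first inequality, and taking $\Q=\P^\psi$ gives the second.
\end{proof}

\proofof{Proposition \ref{prop:fast}}
The coupling $\P^\psi$ maximizes $\Q[c]+\eps\Ec(\Q)$ over $\Mc(\mu,\nu^\psi)$. Hence $0\le\Sbf_{\mu,\nu^\psi}(c)-\P^\psi[c]\le\eps\ln N$, and the first estimate follows from \eqref{eq:lip}.

By Lemma \ref{lem:step}, $H(\nu_t|\nu)$ is nonincreasing in $t$. Summing the first inequality of the lemma and using \eqref{eq:sandwich} gives $\eps tH(\nu_t|\nu)\le2$. Pinsker's inequality yields the second estimate.

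Comparing $\widehat\psi_\alpha$ with $0$ gives $\frac\alpha2\nu[\widehat\psi_\alpha^2]\le2$. The first order condition is
\begin{equation}\label{eq:foc}
\nu^{\widehat\psi_\alpha}-\nu=\alpha\,\widehat\psi_\alpha\,\nu,
\end{equation}
and the third estimate follows from the Cauchy--Schwarz inequality.\ep

\proofof{Proposition \ref{prop:slow}}
Let $\phi(r):=r-1-\ln r$. We have $\phi(r)\ge\frac12(\ln r)^2$ for $r\ge1$, and $\phi(r)\ge\frac12(1-r)^2$ for $r\le1$. Since $|\ln r|$ and $|r-1|$ differ by $\phi(r)$, this gives
\begin{equation}\label{eq:phi}
\max\big(|\ln r|,|r-1|\big)\le\phi(r)+\sqrt{2\phi(r)},\qquad r>0.
\end{equation}
Let $r_t:=\nu_t/\nu$ and $H_t:=H(\nu|\nu_t)=\nu[\phi(r_t)]$. Let $\|\cdot\|$ be the norm of ${\rm L}^2(\nu)$. Taking $\Q=\P^\psi$ in \eqref{eq:pyth}, and using \eqref{eq:sandwich} and \eqref{eq:hedge}, we obtain for every $\psi$
\begin{equation}\label{eq:primal}
\P^\psi[c]\ge\Sbf+\Delta-\eps\ln N-\eta\|\psi\|+(\nu^\psi-\nu)[\psi].
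\end{equation}

\noindent(i) Lemma \ref{lem:step} and the monotonicity of $V_\eps$ in $\eps$ give $V_{\eps_{t+1}}(\psi_{t+1})\le V_{\eps_t}(\psi_t)-\eps_tH_t$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:budget}
\sum_{t\ge0}\eps_tH_t\le1+\eps_0\ln N\le A.
\end{equation}
By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
$$\nu[|\psi_t|]\le\sum_{k<t}\eps_k\big(H_k+\sqrt{2H_k}\big)\le A+\sqrt{2At}.$$
We conclude with \eqref{eq:hedge}.

\medskip
\noindent(ii) As $\Delta\le1$, \eqref{eq:budget} gives $\eps\sum_tH_t\le2$. We have $\|\phi(r_t)\|\le\nu_{\min}^{-1/2}H_t$, so by \eqref{eq:phi},
$$\max\big(\|\ln r_t\|,\|r_t-1\|\big)\le\nu_{\min}^{-1/2}H_t+\sqrt{2H_t}.$$
Let $t\in J$. Summing this bound over the first $t$ steps gives
$$\|\psi_t\|\le2\nu_{\min}^{-1/2}+2\sqrt{\eps t}\le4\sqrt{\eps t}\le\frac\Delta{4\eta}.$$
Let $\theta:=(\Delta/48)^2$, and suppose that $\eps tH_t\le\theta$. Then $H_t\le\nu_{\min}$, so $\|r_t-1\|\le3\sqrt{H_t}$, and
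$$|(\nu_t-\nu)[\psi_t]|\le\|r_t-1\|\,\|\psi_t\|\le12\sqrt{\eps tH_t}\le\frac\Delta4.$$
Now \eqref{eq:primal} gives $\P_t[c]\ge\Sbf+3\Delta/8$, which contradicts $t\in J$. Hence $1/t<\eps H_t/\theta$ for all $t\in J$, and $\sum_{t\in J}1/t\le2/\theta$.

\medskip
\noindent(iii) By \eqref{eq:foc}, the last two terms of \eqref{eq:primal} at $\psi=\widehat\psi_\alpha$ add up to $\alpha\|\psi\|^2-\eta\|\psi\|$, which is at least $-\eta^2/(4\alpha)$.\ep

\subsection{Worst-case rates}\label{subsect:main}

\proofof{Theorem \ref{thm:main}}

\step1 Let $\bar R$ be the largest value of $R$ over all payoffs. Then $\bar R\le2L^2$ if $d=1$, and $\bar R=e^{O(N)}$ if $d\ge2$. Since $\eps\ln N\le\delta/2$, Proposition \ref{prop:fast} gives
$$\rho_*\ge\frac\delta{2\bar R},\qquad\alpha_*\ge\frac{\delta^2}{16\bar R^2},\qquad\eps T\le\frac{16\bar R^2}{\delta^2}+\eps.$$
These are the upper bounds.

\step2 Take the $(\eta,\Delta)$-unstable instance of Theorem \ref{thm:lower} (i) if $d=1$, and that of (ii) if $d\ge2$. The number $\Delta$ depends only on $d$, and we set $\delta_d:=\Delta/4$. Then $\eps\ln N\le\Delta/8$.

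Let $\alpha:=\eta^2/\Delta$. By Proposition \ref{prop:slow} (iii), the price error of $\widehat\psi_\alpha$ is at least $5\Delta/8>\delta$. By Proposition \ref{prop:fast}, its marginal error is at most $2\sqrt\alpha$. Hence $\alpha_*\le\eta^2/\Delta$ and $\rho_*^2\le4\eta^2/\Delta$.

Let $\tau:=(\Delta/(16\eta))^2$ and $t_0:=\max\big(T,\lceil1/(\eps\nu_{\min})\rceil\big)$. Every integer in $[t_0,\tau/\eps]$ belongs to the set $J$ of Proposition \ref{prop:slow} (ii). The sum of $1/t$ over these integers is at least $\ln\big(\tau/(\eps t_0)\big)$, so
$$\eps t_0\ge e^{-2(48/\Delta)^2}\tau.$$
On the other hand, $\eps\lceil1/(\eps\nu_{\min})\rceil\le2N+1=o(\tau)$. So $t_0=T$ for $L$ large enough, uniformly in $\eps$.

Each of the three numbers is therefore at least a constant times $\eta^{-2}$. As $\eta^{-2}=L^4/4$ for $d=1$, and $\eta^{-2}=e^{2aN}$ for $d\ge2$, the lower bounds follow.\ep

\end{document}
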